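\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathrm T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\reaper}{\textsc{reaper}}

\title{Matrix-Free \textsc{reaper} to High Accuracy:\\
Nearly Linear Time at Bounded Effective Dimension}
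\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex \reaper{} model for robust principal component analysis (PCA) of $N$ points in $\R^n$ is a semi-definite program in an $n\times n$ matrix. Beinert and Steidl regularized it by the nuclear norm and proposed a matrix-free primal-dual method, whose efficiency rests on the assumption that the iterates have low rank.

We give a randomized algorithm for both models that needs no such assumption and can optimize the offset as well. In exact arithmetic and with high probability, it reaches the error $\eps$ in the objective in time $(\nnz(X)+n+N)\poly(\kappa,\log(nN/\eps))$, where the data matrix $X$ is scaled to $\|X\|_{2,1}=1$. The effective dimension $\kappa$ is one plus the trace that the model selects when the total weight of the nuclear norm, including the multiplier of the trace constraint, is halved. All iterates have rank $O(\kappa)$. The number $\kappa$ can be of order $n$, but it is $O(d)$, with $d$ the bound on the subspace dimension, whenever the recovery estimate of Beinert and Steidl is nontrivial. Smoothness, strict complementarity and a good starting point are not required. The key result is that a truncated weighted PCA, followed by a robust regression on its scores, contracts the error of the penalized model by a factor independent of the data.
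\end{abstract}

\noindent\textbf{Keywords.} Robust PCA, \reaper, matrix-free optimization, global linear convergence, offset.\\
\textbf{AMS subject classification.} 62H25, 65K05, 90C22, 68W20.

\section{Introduction}

Classical PCA fits a subspace by least squares, and a few outliers can ruin the fit. A rotationally invariant remedy is to minimize the sum of the unsquared distances to the subspace \cite{DZHZ06,LM18}. This problem is NP-hard \cite{CW15}. Lerman et al.\ \cite{LMTZ15} relaxed the orthogonal projector to a symmetric matrix with spectrum in $[0,1]$ and obtained the convex model \reaper, which has strong recovery guarantees. The price is an unknown with $n^2$ entries, which cannot be stored if the data points are images.

Beinert and Steidl \cite{BS21} added a nuclear norm penalty and combined the primal-dual method of Chambolle and Pock \cite{CP11} with a Lanczos process. Their implementation is matrix-free as long as the iterates have small rank. This is observed in their experiments, but not proved. Moreover, the general error bound for the primal-dual method requires a number of iterations proportional to $1/\eps$. Finally, the offset has to be fixed beforehand. They use the geometric median and point out that it is not optimal in general.

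Other approaches have similar limitations. Interior point methods depend only logarithmically on $1/\eps$, but work with the full matrix, see \cite{GF25}. Iteratively reweighted least squares (IRLS) \cite{LMTZ15} is often fast, but we know no bound on its iteration count that is uniform in the data and logarithmic in $1/\eps$. For the nonconvex model, IRLS converges globally and linearly if the inliers are noiseless and satisfy deterministic conditions, and a local result covers affine subspaces \cite{LLMZ25}. Low-rank first-order methods converge linearly for smooth losses under further hypotheses, such as strong convexity or strict complementarity \cite{AHHL17,DFXY20,FG22}, see also \cite{Ga26}. For nonsmooth losses, Garber and Kaplan \cite{GK21} obtain a sublinear rate with low-rank iterates from a warm start under a generalized strict complementarity. High accuracy in nearly linear time is known for the geometric median, that is, for a subspace of dimension zero, by a theorem of Cohen et al.\ \cite{CLMPS16}.

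In this paper, we prove a theorem of this kind for \reaper{} and its regularization. The cost is the size of the data times a polynomial in $\log(1/\eps)$ and in an effective dimension $\kappa$, which is defined through the solutions of the model (Theorem~\ref{thm:main}). To our knowledge, this is the first such bound for either model. It rests on three results:
\begin{enumerate}[label=(\roman*),nosep]
\item if the leading eigenvectors of the IRLS matrix are used as features of a robust regression, then the error of the penalized model contracts by a factor that does not depend on the data;
\item along a continuation in the regularization parameter, only $O(\kappa)$ eigenvectors are ever needed;
\item the regression can be solved on subspaces spanned by the iterate, its gradient and a few sampled data points.
\end{enumerate}
The bound is nearly linear only if $\kappa$ is small, which we verify in the usual recovery regimes. For arbitrary data, we still obtain a cost that is nearly linear in the size of the data and polynomial in the subspace dimension and the inverse relative accuracy. All results concern the convex model in exact arithmetic.

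Several ingredients are borrowed. The weighted PCA is the IRLS step of \cite{LMTZ15}. Re-optimizing on a subspace of leading singular vectors is familiar for smooth losses \cite{HO14,DFXY20}. The barrier in our regression is modelled on the determinant problem that defines Lewis weights \cite{CP15}, which were brought into path following in \cite{LS14}. The idea of following a central path and treating its few flat directions separately is due to \cite{CLMPS16}.

The paper is organized as follows. Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:model} introduces the model and states the main theorem. The contraction is proved in Section~\ref{sec:alt} and realized in a matrix-free way in Section~\ref{sec:free}. In Section~\ref{sec:trace}, we add the trace constraint and complete the proof. Section~\ref{sec:perf} bounds the effective dimension, and Section~\ref{sec:concl} lists open questions.

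\section{Notation and preliminaries}\label{sec:prelim}

\paragraph{Linear algebra.}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\tr}$ for the nuclear norm. The orthogonal projector onto a subspace $W$ is $\Pi_W$, and $\Pi_W^\perp\coloneqq I-\Pi_W$. The data matrix $X=(x_1|\ldots|x_N)\in\R^{n,N}$ has $\nnz(X)$ nonzero entries, and
\[
\Lambda\coloneqq\|X\|_{2,1}=\sum_{k=1}^N\|x_k\|>0 .
\]
Mirsky's inequality \cite{Mi60} states that the ordered singular values satisfy $\sum_j|s_j(A)-s_j(B)|\le\|A-B\|_{\tr}$.

\paragraph{Convex analysis.}
An \emph{$\eps$-minimizer} is a feasible point whose value exceeds the minimum by at most $\eps$. We often use
\begin{equation}\label{eq:am}
\|y\|\le\tfrac12\bigl(\|y\|^2/t+t\bigr),\qquad t>0,
\end{equation}
with equality for $t=\|y\|$. Let $K\subset\R^p$ be compact and convex, contain a ball of radius $r_0$ and lie in a known ball of radius $r_1$. Let $\varphi$ be continuous and convex on $K$ with oscillation at most $M\ge\eps$. Then the ellipsoid method finds an $\eps$-minimizer in $O(p^2\log(2r_1M/(r_0\eps)))$ steps \cite[Thm~2.4]{Bu15}. Each step needs a separation test for $K$, a value and a subgradient of $\varphi$, and $O(p^2)$ operations and memory.

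\paragraph{Probability.}
For independent random matrices $0\preceq Y_j\preceq I_m$ with $\sum_j\mathbb EY_j\succeq\nu I_m$, the matrix Chernoff inequality \cite[Thm~1.1]{Tr12} gives
\begin{equation}\label{eq:chernoff}
\mathbb P\Bigl(\sum\nolimits_jY_j\succeq\tfrac\nu2 I_m\Bigr)\ge1-m\,\mathrm e^{-\nu/8}.
\end{equation}

\paragraph{Computational model.}
We count exact real operations, including square roots, logarithms, and uniform and Gaussian samples. A spectral or singular value decomposition of a small $j\times j$ matrix counts as $O(j^3)$ operations. The norms $\|x_k\|$ are computed once. Afterwards, the data are accessed only by multiplying $X$ or $X^\T$ with a vector, which we call a \emph{product}.

\section{Regularized \reaper{} with offset}\label{sec:model}

Let $\cT=\{0\}$ if the offset is given and the data are centred, and $\cT=\R^n$ if the offset is free. For $B\in\R^{n,n}$, $c\in\cT$ and $\beta\ge0$, we set
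\[
F(B,c)\coloneqq\sum_{k=1}^N\|x_k-Bx_k-c\|,\qquad
J_\beta(B,c)\coloneqq F(B,c)+\beta\|B\|_{\tr}.
\]
Given $\alpha\ge0$ and $d\in\{1,\ldots,n\}$, we want to solve
\begin{equation}\label{eq:model}
\hat J\coloneqq\min_{P=P^\T,\ c\in\cT}J_\alpha(P,c)
\quad\text{subject to}\quad 0\preceq P\preceq I,\ \ \tr P\le d .
\end{equation}
For $\cT=\{0\}$, this is the model of \cite{BS21}. For $\alpha=0$, it is equivalent to \reaper, which demands $\tr P=d$. Indeed, passing to $(P+\theta(I-P),(1-\theta)c)$ with $\theta\in[0,1]$ raises the trace and shrinks all residuals. For $\cT=\R^n$, projecting $c$ onto $\ran(I-P)$ does not increase $F$. We may thus write $c=(I-P)b$, so that \eqref{eq:model} minimizes the relaxed distances $\|(I-P)(x_k-b)\|$ jointly over $P$ and the offset $b$.

Most of our work concerns the \emph{penalized model}
\begin{equation}\label{eq:pen}
v(\beta)\coloneqq\min_{B\in\R^{n,n},\ c\in\cT}J_\beta(B,c),\qquad\beta>0 .
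\end{equation}
Here the trace constraint is absent. Dropping the other constraints makes no difference.

\begin{lemma}[Symmetrization]\label{lem:sym}
For every $(B,c)$ with $c\in\cT$, there is $(P,c')$ with $c'\in\cT$, $0\preceq P\preceq I$ and $\rank P\le2\rank B$ such that $F(P,c')\le F(B,c)$ and $\tr P\le\|B\|_{\tr}$. If $B$ is given by two $n\times m$ factors, then $c'$ and the spectral decomposition of $P$ can be computed with $O(nm^2)$ operations.
\end{lemma}

\begin{proof}
Let $I-B=OS$ be a polar decomposition with $O$ orthogonal and $S\succeq0$. Put $K\coloneqq\max\{S,I\}^{-1}$, $P\coloneqq I-KS=(I-S)_+$ and $c'\coloneqq KO^\T c$, where the functions act on the eigenvalues. Then
\[
x_k-Px_k-c'=KO^\T(x_k-Bx_k-c),
\]
and $\|K\|\le1$. By Mirsky's inequality, $\tr P\le\sum_j|1-s_j(I-B)|\le\|B\|_{\tr}$. On the orthogonal complement of $\ran B+\ran B^\T$, we can take $O=S=I$. This gives the rank and the cost.
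\end{proof}

Let $\tau(\beta)$ be the largest trace of a minimizer $0\preceq P\preceq I$ of \eqref{eq:pen}. It is the dimension that the penalized model selects. Suppose that $(P,c)$ is an $\eps$-minimizer for $\beta$ and $(P',c')$ a minimizer for $\beta'>\beta$, with $P,P'\succeq0$. Adding the two defining inequalities yields
\begin{equation}\label{eq:mono}
(\beta'-\beta)(\tr P'-\tr P)\le\eps .
\end{equation}
In particular, $\tau$ is nonincreasing. Directly from the definitions, we also have
\begin{equation}\label{eq:slope}
v(\beta')-v(\beta)\le(\beta'-\beta)\,\tau(\beta)\quad(\beta'\ge\beta),
\qquad \beta\,\tau(\beta)\le v(\beta)\le\Lambda .
\end{equation}
An active trace constraint acts like an increase of $\alpha$ by its Lagrange multiplier. Accordingly, we define the \emph{effective parameter} and, for $\gamma\in(0,1)$, the \emph{effective dimension} by
\begin{equation}\label{eq:kappa}
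\alpha_\circ\coloneqq\sup\bigl(\{\alpha\}\cup\{\beta>0:\tau(\beta)\ge d\}\bigr),
\qquad
\kappa\coloneqq1+\tau\bigl((1-\gamma)\alpha_\circ\bigr).
\end{equation}
If $\alpha_\circ=0$, then $\tau<d$ everywhere, and we set $\kappa\coloneqq1+d$. The reader may think of $\gamma=\frac12$. As in subspace iteration for classical PCA, a smaller $\gamma$ decreases the number of relevant directions, but slows down the convergence.

\begin{theorem}[Complexity of \reaper]\label{thm:main}
Let $\alpha\ge0$, $d\in\{1,\ldots,n\}$, $\gamma,\delta\in(0,1)$ and $\eps\in(0,\Lambda]$, and let the offset be given or free. Put
\[
\cL\coloneqq\log\frac{2nN\Lambda}{\gamma\delta\eps}.
\]
With probability at least $1-\delta$, Algorithm~\ref{alg:main}, which does not need to know $\kappa$, has the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item It returns an $\eps$-minimizer $(P,c)$ of \eqref{eq:model}. The matrix $P$ and all iterates have rank $O(\kappa/\gamma)$ and are stored in factorized form.
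\item It uses $O(\kappa^2\gamma^{-5}\cL^5)$ products and $(n+N)\poly(\kappa,1/\gamma,\cL)$ further operations.
\item Besides the data, it stores $O\bigl((n+N)\kappa\gamma^{-1}\cL+\kappa^4\gamma^{-4}\cL^2\bigr)$ numbers.
\end{enumerate}
In particular, the total cost is $(\nnz(X)+n+N)\poly(\kappa,1/\gamma,\cL)$.
\end{theorem}

The same algorithm satisfies a bound in which $\kappa$ does not occur.

\begin{corollary}[Arbitrary effective dimension]\label{cor:all}
For $\gamma=\frac12$, Theorem~\ref{thm:main} remains true if $\kappa$ is replaced by $1+d+8d\hat J/\eps$. Thus, for every data set, the cost is $(\nnz(X)+n+N)\poly(d,1+\hat J/\eps,\cL)$.
\end{corollary}

\section{Alternating PCA and regression}\label{sec:alt}

For $t\in(0,\infty)^N$, we bound every residual by \eqref{eq:am} and minimize. This gives the weighted PCA problem
\begin{equation}\label{eq:g}
g_\beta(t)\coloneqq\min_{B,\ c\in\cT}\ \frac12\sum_{k=1}^N\Bigl(\frac{\|x_k-Bx_k-c\|^2}{t_k}+t_k\Bigr)+\beta\|B\|_{\tr}\ \ge\ v(\beta).
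\end{equation}
Conversely, for any $(B,c)$ and $\zeta>0$,
\begin{equation}\label{eq:weights}
t_k=\|x_k-Bx_k-c\|+\zeta\quad\Longrightarrow\quad g_\beta(t)\le J_\beta(B,c)+\tfrac12N\zeta .
\end{equation}
Let $b_t\coloneqq0$ for a given offset, and let $b_t$ be the mean of the data with weights $1/t_k$ for a free offset. We denote by $\lambda_1\ge\dots\ge\lambda_n$ and $u_1,\ldots,u_n$ the eigenvalues and orthonormal eigenvectors of
\[
C_t\coloneqq\sum_{k=1}^N\frac{(x_k-b_t)(x_k-b_t)^\T}{t_k}.
\]
For fixed $B$, the best $c$ in \eqref{eq:g} is $(I-B)b_t$, and the quadratic term becomes $\frac12\tr((I-B)C_t(I-B)^\T)$. The minimum over $B$ is attained at
\begin{equation}\label{eq:Pt}
P_t\coloneqq\sum_{\lambda_j>\beta}\bigl(1-\beta/\lambda_j\bigr)u_ju_j^\T ,
\end{equation}
because $(I-P_t)C_t=\min\{C_t,\beta I\}$ is a subgradient of $\beta\|\cdot\|_{\tr}$ at $P_t$. Inserting $P_t$, we find
\begin{equation}\label{eq:gint}
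g_\beta(t)=\frac12\sum_{k=1}^Nt_k+\sum_{\lambda_j>0}\int_0^\beta\bigl(1-s/\lambda_j\bigr)_+\,\mathrm ds .
\end{equation}

IRLS takes $P_t$ as its next iterate. For a free offset and large $\beta$, this is Weiszfeld's algorithm, which can converge sublinearly \cite{Ka74}. We keep only the span of the leading eigenvectors and refit the data on the corresponding scores.

\begin{theorem}[Contraction]\label{thm:contr}
Let $\beta>0$, $\sigma\in(0,1)$ and $t\in(0,\infty)^N$. Let $V$ be the span of the $u_j$ with $\lambda_j>(1-\sigma)\beta$, and let $W$ be any subspace with $\|\Pi_W^\perp\Pi_V\|\le\xi$. Then
\[
\min_{B=B\Pi_W,\ c\in\cT}J_\beta(B,c)-v(\beta)\ \le\ \frac{2-\sigma}{2+\sigma}\,\bigl(g_\beta(t)-v(\beta)\bigr)+2\xi\Lambda .
\]
\end{theorem}

\begin{proof}
We abbreviate $C\coloneqq C_t$, $P\coloneqq P_t$, $Q\coloneqq I-P$ and $\Pi\coloneqq\Pi_V$. These matrices commute, and
\begin{equation}\label{eq:comm}
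P=P\Pi,\qquad QCQ\preceq\beta Q,\qquad \Pi^\perp CQ=\Pi^\perp C\preceq(1-\sigma)\beta\,\Pi^\perp .
\end{equation}
Let $(P^*,c^*)$ minimize \eqref{eq:pen} with $0\preceq P^*\preceq I$, and put
\[
\eta\coloneqq\tr(P^*\Pi^\perp),\qquad M\coloneqq\Pi^\perp P^*\Pi,\qquad E\coloneqq P^*\Pi^\perp+MQ .
\]
Since $(P^*)^2\preceq P^*$, we have $\|M\|_F^2\le\|\Pi^\perp P^*\|_F^2\le\eta$. With
\[
s\coloneqq\frac{2\sigma}{2-\sigma},\qquad\theta\coloneqq\frac{s}{1+s},\qquad\text{so that}\quad(1-\theta)s=\theta,\quad1-\theta=\frac{2-\sigma}{2+\sigma},
\]
we define the competitor
\begin{equation}\label{eq:comp}
B\coloneqq\theta\,\Pi P^*\Pi+(1-\theta)(I+sM)P=\theta P^*+(1-\theta)(P-sE).
\end{equation}
The two expressions agree because $P^*-E=\Pi P^*\Pi+MP$. Further, let $\tilde c\coloneqq(Q+sE)b_t$ and $c\coloneqq\theta c^*+(1-\theta)\tilde c$.

\emph{Data term.} The second expression in \eqref{eq:comp} and convexity give
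\[
F(B,c)\le\theta F(P^*,c^*)+(1-\theta)F(P-sE,\tilde c).
\]
The residuals in the last term are $(Q+sE)(x_k-b_t)$. By \eqref{eq:am} and the optimality of $P$ in \eqref{eq:g},
\[
F(P-sE,\tilde c)\le g_\beta(t)-\beta\tr P+s\tr(ECQ)+\tfrac{s^2}2\tr(ECE^\T).
\]
We have $\tr(MQCQ)=0$, since $M=\Pi^\perp M\Pi$. The two summands of $E$ act on complementary invariant subspaces of $C$. Hence \eqref{eq:comm} yields
\[
\tr(ECQ)\le(1-\sigma)\beta\eta,\qquad
\tr(ECE^\T)\le(1-\sigma)\beta\eta+\beta\tr(MQM^\T).
\]

\emph{Nuclear norm.} Write $P=\sum_jp_ju_ju_j^\T$. If $p_j>0$, then $u_j\in V$ and $Mu_j\perp u_j$. Therefore
\[
\|(I+sM)P\|_{\tr}\le\sum_jp_j\sqrt{1+s^2\|Mu_j\|^2}\le\tr P+\tfrac{s^2}2\tr(MPM^\T).
\]
The first expression in \eqref{eq:comp} now gives
\[
\|B\|_{\tr}\le\theta(\tr P^*-\eta)+(1-\theta)\bigl(\tr P+\tfrac{s^2}2\tr(MPM^\T)\bigr).
\]

We add the estimates and use $\tr(MQM^\T)+\tr(MPM^\T)=\|M\|_F^2\le\eta$ to obtain
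\[
J_\beta(B,c)\le\theta v(\beta)+(1-\theta)g_\beta(t)+\theta\beta\eta\Bigl(-1+(1-\sigma)+\tfrac s2(2-\sigma)\Bigr).
\]
The last bracket vanishes by the choice of $s$. Finally, $B=B\Pi$ and $\|B\|\le1+\theta\le2$. Replacing $B$ by $B\Pi_W$ therefore changes the $k$th residual by at most $2\xi\|x_k\|$, and it does not increase the nuclear norm.
\end{proof}

Together with \eqref{eq:weights}, the theorem gives linear convergence from any starting point, up to an error that we can make as small as we like. For $\sigma=\frac12$, the factor is $\frac35$. The data only influence the dimension of $V$. It is small as soon as the error is moderate.

\begin{lemma}[Number of eigenvectors]\label{lem:count}
Let $\sigma\in(0,\frac13)$, and let $m_0$ be the number of eigenvalues of $C_t$ above $(1-2\sigma)\beta$. Then
\[
m_0\le\frac{2\,(g_\beta(t)-v(\beta))}{\sigma^2\beta}+\frac{6\,\tau((1-3\sigma)\beta)}{\sigma}.
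\]
\end{lemma}

\begin{proof}
Put $\beta'\coloneqq(1-3\sigma)\beta$ and $a\coloneqq(1-2\sigma)\beta$. By \eqref{eq:gint},
\[
g_\beta(t)-g_{\beta'}(t)\ge m_0\int_{\beta'}^a(1-s/a)\,\mathrm ds\ge\tfrac12m_0\sigma^2\beta .
\]
On the other hand, $g_{\beta'}(t)\ge v(\beta')\ge v(\beta)-3\sigma\beta\,\tau(\beta')$ by \eqref{eq:g} and \eqref{eq:slope}.
\end{proof}

\section{Matrix-free realization}\label{sec:free}

It remains to compute the subspace $W$ in Theorem~\ref{thm:contr}, to solve the regression problem on $W$, and to keep the error moderate from the start.

\subsection{The block power step}

Since $W$ only has to contain $V$ approximately, no single eigenvector needs to be resolved. We use randomized subspace iteration, see \cite{HMT11}, with an adaptive block size. A multiplication with $C_t$ costs two products and $O(n+N)$ operations, once $b_t$ is known.

\begin{algorithm}[Block power step]\label{alg:power}
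\textsc{Input:} $t$, $\beta>0$, $\sigma\in(0,\frac16]$, $q\in\mathbb N$.\\
\textsc{Iteration:} For $m=1,2,4,\ldots$, capped at $n$:
\begin{enumerate}[label=(\roman*),nosep]
\item Draw a standard Gaussian $\Omega\in\R^{n,m}$ and compute an orthonormal basis of $W\coloneqq\ran(C_t^q\Omega)$.
\item Stop if $m=n$, if $\dim W<m$, or if $z^\T C_tz\le(1-2\sigma)\beta$ for some unit vector $z\in W$.
\end{enumerate}
\textsc{Output:} $W\subset\ran C_t$.
\end{algorithm}

\begin{lemma}[Block power step]\label{lem:power}
Let $V$ and $m_0$ be as in Theorem~\ref{thm:contr} and Lemma~\ref{lem:count}. Algorithm~\ref{alg:power} stops with $m\le2m_0+1$ after $O(q(m_0+1))$ products. For $\xi,\delta\in(0,1)$ and a suitable $q=O(\sigma^{-1}\log(n/(\sigma\xi\delta)))$, we have $\|\Pi_W^\perp\Pi_V\|\le\xi$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Put $a_1\coloneqq(1-2\sigma)\beta$, $a_2\coloneqq(1-\frac32\sigma)\beta$ and $a_3\coloneqq(1-\sigma)\beta$. If $m>m_0$, then $\lambda_m\le a_1$, and the algorithm stops by the Courant--Fischer theorem. If it stops with $m=n$, then $W=\ran C_t\supset V$ almost surely.

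Let $m<n$. In the eigenbasis of $C_t$, we split $\Omega$ into its first $m$ rows $\Omega_1$ and the rest $\Omega_2$. The norm of each row of $\Omega_1^{-1}$ is the reciprocal of the modulus of a standard Gaussian, and $\mathbb E\|\Omega_2\|_F^2\le n^2$. Hence, with probability at least $1-\delta$, we have $\|\Omega_2\Omega_1^{-1}\|\le K\coloneqq(2n/\delta)^{O(1)}$ in all rounds. We choose $q$ such that $K(1-\sigma/2)^q\le\min\{\xi,\sigma/2\}$. The elements of $W$ are
\[
z(y)=\bigl(\diag(\lambda_j^q)_{j\le m}\,y,\ \diag(\lambda_j^q)_{j>m}\,\Omega_2\Omega_1^{-1}y\bigr),\qquad y\in\R^m .
\]
If $\lambda_m>a_2$, then $\dim W=m$, and for $y\ne0$,
\[
z(y)^\T(C_t-a_1I)z(y)\ge\bigl((a_2-a_1)a_2^{2q}-a_1K^2a_1^{2q}\bigr)\|y\|^2>0 .
\]
So the algorithm stops only if $\lambda_m\le a_2$. In that case, every unit vector $u\in V$ is the first block of some $z(y)$ with $\|y\|\le a_3^{-q}$. Thus $\|z(y)-u\|\le K(a_2/a_3)^q\le\xi$.
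\end{proof}

\subsection{Matrix-free regression}\label{sec:reg}

Let the columns of $\mathsf W$ be an orthonormal basis of $W$. Writing $B=B_1\mathsf W^\T$, the minimization in Theorem~\ref{thm:contr} takes the form
\begin{equation}\label{eq:reg}
h^*\coloneqq\min_{H\in\R^{n,m}}h(H),\qquad h(H)\coloneqq\sum_{k=1}^N\|x_k-Ha_k\|+\|H\Gamma\|_{\tr}.
\end{equation}
For a given offset, $H=B_1$, $a_k=\mathsf W^\T x_k$ and $\Gamma=\beta I$. For a free offset, $H=(B_1|c)$, the vector $a_k$ gets an additional entry $1$, and $\Gamma=\beta\diag(1,\ldots,1,0)$. From now on, $m$ is the length of the $a_k$. The case $m=0$ is trivial.

Since $W\subset\ran C_t$, the matrix $A\coloneqq(a_1|\ldots|a_N)$ has full row rank. After a linear change of $H$ and $\Gamma$, we may assume $AA^\T=I$. We omit the indices with $a_k=0$, which only contribute a constant.

Problem \eqref{eq:reg} is nonsmooth and has $nm$ unknowns. We smooth it by a symmetric $m\times m$ matrix $Z\succ0$. With $y_k\coloneqq x_k-Ha_k$, let
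\[
t_k\coloneqq\sqrt{\|y_k\|^2+\|Za_k\|^2},\qquad
R(H,Z)\coloneqq\sum_kt_k+\|H\Gamma\|_{\tr},\qquad
\Phi_\mu\coloneqq R-\mu\log\det Z
\]
for $\mu>0$. The function $\Phi_\mu$ is convex. It has a minimizer on every set $\{\ran H\subset U\}$, where $U\subset\R^n$ is a subspace, because $R\ge\|Z\|_F$ and $R\ge\|H\|_F-\Lambda$. We denote the minimum by $\Phi_\mu^U$ and call $\Phi_\mu(H,Z)-\Phi_\mu^{\R^n}$ the \emph{gap} of $(H,Z)$. If $\ran H$ and $\ran H'$ lie in $U$, then evaluating $\Phi_\mu$ at the midpoint of $(H,Z)$ and $(H',0)$ gives
\begin{equation}\label{eq:mid}
R(H,Z)\le h(H')+2m\mu\log2+2\bigl(\Phi_\mu(H,Z)-\Phi_\mu^U\bigr).
\end{equation}

\begin{lemma}[Restricted problem]\label{lem:restr}
Let $\mu\le64\Lambda$, and let an orthonormal basis of a subspace $U$ of dimension $u$ be given. A point with $\ran H\subset U$ and $\Phi_\mu(H,Z)\le\Phi_\mu^U+2^{-18}\mu$ can be computed with $u$ products and $(n+N)\poly(m,u)\log(128N\Lambda/\mu)$ operations.
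\end{lemma}

\begin{proof}
Put $\Lambda'\coloneqq\Lambda+2m\mu$. By \eqref{eq:mid} with $H'=0$, a restricted minimizer satisfies $R\le\Lambda'$. Hence $\|Z\|\le\Lambda'$ and $\|H(A|\Gamma)\|_F\le\Lambda+R\le2\Lambda'$. Let $z$ be a unit eigenvector of $Z$ with eigenvalue $\zeta$. The derivative of $R$ in the direction $zz^\T$ is at most $\sum_k|\langle z,a_k\rangle|\le\sqrt N$, and by optimality it equals $\mu/\zeta$. The minimizer therefore lies in
\[
K\coloneqq\bigl\{(H,Z):\ \ran H\subset U,\ \|H(A|\Gamma)\|_F\le2\Lambda',\ \mu N^{-1/2}I\preceq Z\preceq2\Lambda'I\bigr\}.
\]
This set has dimension $um+m(m+1)/2$. In the coordinates $(H(I+\Gamma\Gamma^\T)^{1/2},Z)$, it contains a ball of radius $\Lambda'/2$ and lies in a ball of radius $O(\sqrt m\Lambda')$. The oscillation of $\Phi_\mu$ on $K$ is $O(m\sqrt N\Lambda')$.

With $u$ products, we obtain the coordinates of all $\Pi_Ux_k$ and the distances $\dist(x_k,U)$. Since $\|y_k\|^2=\dist(x_k,U)^2+\|\Pi_Ux_k-Ha_k\|^2$, values and subgradients then cost $N\poly(m,u)$ operations. The ellipsoid method gives the claim.
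\end{proof}

To choose $U$ at a point $(H,Z)$, we define
\begin{equation}\label{eq:sample}
C\coloneqq\sum_k\frac{a_ka_k^\T}{t_k},\qquad
G\coloneqq\sum_k\frac{y_ka_k^\T}{t_k},\qquad
p_k\coloneqq\frac{a_k^\T C^{-1}a_k}{m\,t_k}.
\end{equation}
The $p_k$ sum to one. We draw $S\coloneqq\lceil16m\log(4m)\rceil$ independent indices $k_1,\ldots,k_S$ with these probabilities and set
\begin{equation}\label{eq:U}
U\coloneqq\ran H+\ran G+\operatorname{span}\{x_{k_1},\ldots,x_{k_S}\}.
\end{equation}
This takes $O(S)$ products and $(n+N)\poly(m)$ operations.

\begin{lemma}[Progress on a sampled subspace]\label{lem:sample}
Let $(H,Z)$ have gap $\Delta\le\mu/32$. Then, with probability at least $\frac12$,
\[
\Phi_\mu^U-\Phi_\mu^{\R^n}\le\tfrac{1025}{1026}\,\Delta .
\]
\end{lemma}

\begin{proof}
Fix a minimizer $(H^*,Z^*)$ of $\Phi_\mu$, with corresponding $y_k^*$ and $t_k^*$.

\emph{Step 1: a lower bound for the gap.} Put $z_k\coloneqq Z^*a_k\neq0$ and $T\coloneqq\bigl((Z^*)^{-1}Z^2(Z^*)^{-1}\bigr)^{1/2}$. The map $Z\mapsto T$ is a bijection of the positive definite cone, with $\|Tz_k\|=\|Za_k\|$ and $\det T=\det Z/\det Z^*$. Up to a constant, $\Phi_\mu$ thus equals
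\[
\sum_k\|(y_k,Tz_k)\|+\|H\Gamma\|_{\tr}-\mu\log\det T .
\]
This function is convex in $(H,T)$ and minimal at $(H^*,I)$. There, we can choose subgradients of the summands that add up to zero. Consequently, $\Delta$ is the sum of the Bregman distances of the summands, and all of them are nonnegative. With the unit vectors $w_k\coloneqq(y_k,Tz_k)/t_k$ and $w_k^*\coloneqq(y_k^*,z_k)/t_k^*$, we get
\begin{equation}\label{eq:breg}
\Delta\ge\frac12\sum_ke_k+\mu\,(\tr T-m-\log\det T),\qquad e_k\coloneqq t_k\|w_k-w_k^*\|^2 .
\end{equation}
Since $\zeta-1-\log\zeta>\frac16$ for $0<\zeta\le\frac12$, it follows that $T\succeq\frac12I$.

\emph{Step 2: few residuals are too small.} Call $k$ \emph{bad} if $t_k^*>4t_k$, and \emph{good} otherwise. Let $C_{\rm bad}$ be the part of the sum $C$ that belongs to the bad indices. For bad $k$, the second block of $w_k$ has norm $\|Za_k\|/t_k$, while that of $w_k^*$ has norm $\|z_k\|/t_k^*\le\|Za_k\|/(2t_k)$. Thus $e_k\ge\|Za_k\|^2/(4t_k)$, and \eqref{eq:breg} gives
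\[
\tr(ZC_{\rm bad}Z)\le8\Delta\le\mu/4 .
\]
Next, let $\zeta_j$ be the eigenvalues of $ZCZ/\mu$, and let $Z'\coloneqq(\mu C^{-1})^{1/2}$. By \eqref{eq:am},
\[
\Phi_\mu(H,Z')-\Phi_\mu(H,Z)\le\tfrac12\tr\bigl(((Z')^2-Z^2)C\bigr)-\mu\log\frac{\det Z'}{\det Z}
=-\frac\mu2\sum_j(\zeta_j-1-\log\zeta_j).
\]
The left-hand side is at least $-\mu/32$, so all $\zeta_j\ge\frac12$. Hence $ZC_{\rm bad}Z\preceq\frac\mu4I\preceq\frac12ZCZ$, that is, $C_{\rm bad}\preceq\frac12C$.

\emph{Step 3: the minimizer is close to $U$.} For $k=k_j$, let $Y_j\coloneqq C^{-1/2}a_ka_k^\T C^{-1/2}/(mt_kp_k)$ if $k$ is good, and $Y_j\coloneqq0$ otherwise. Then $0\preceq Y_j\preceq I$ and $\mathbb EY_j\succeq I/(2m)$. By \eqref{eq:chernoff}, and by Markov's inequality with \eqref{eq:breg}, each of the events
\[
\frac1S\sum_{j:\ k_j\text{ good}}\frac{a_{k_j}a_{k_j}^\T}{t_{k_j}p_{k_j}}\succeq\frac14C,
\qquad\qquad
\frac1S\sum_{j=1}^S\frac{e_{k_j}}{p_{k_j}}\le8\Delta
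\]
has probability at least $\frac34$. Assume that both occur, and put $E\coloneqq\Pi_U^\perp H^*$. For a sampled index $k$, we have $\Pi_U^\perp y_k=0$ and $\Pi_U^\perp y_k^*=-Ea_k$. Hence $\|Ea_k\|\le t_k^*\|w_k-w_k^*\|$. If $k$ is good, this implies $\|Ea_k\|^2/t_k\le16e_k$. We conclude that
\[
\tr(ECE^\T)\le4\cdot16\cdot8\Delta=512\Delta .
\]

\emph{Step 4: descent.} For $s\coloneqq\frac1{512}$ and $\theta\coloneqq s/(1+s)$, consider
\[
(\tilde H,\tilde Z)\coloneqq(1-\theta)(H,Z)+\theta(\Pi_UH^*,Z^*)=(1-\theta)(H-sE,Z)+\theta(H^*,Z^*).
\]
Clearly, $\ran\tilde H\subset U$. We apply convexity with the first expression to the nuclear norm and the barrier, and note that $\|\Pi_UH^*\Gamma\|_{\tr}\le\|H^*\Gamma\|_{\tr}$. We use the second expression for $f\coloneqq\sum_kt_k$. By \eqref{eq:am},
\[
f(H-sE,Z)\le f(H,Z)+s\tr(G^\T E)+\tfrac{s^2}2\tr(ECE^\T),
\]
and $G^\T E=0$ because $\ran G\subset U$. So the gap of $(\tilde H,\tilde Z)$ is at most $(1-\theta)(1+256s^2)\Delta=\frac{1025}{1026}\Delta$.
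\end{proof}

\begin{algorithm}[Matrix-free regression]\label{alg:reg}
\textsc{Input:} $A$, $\Gamma$, $\eps\in(0,\Lambda]$, a number $i_{\max}$ of repetitions.\\
\textsc{Initialization:} Set $\mu\coloneqq64\Lambda$ and compute $(H,Z)$ by Lemma~\ref{lem:restr} with $U=\{0\}$.\\
\textsc{Iteration:}
\begin{enumerate}[label=(\roman*),nosep]
\item Repeat $i_{\max}$ times: draw $U$ by \eqref{eq:sample} and \eqref{eq:U}, solve the restricted problem by Lemma~\ref{lem:restr}, and accept the result if it decreases $\Phi_\mu$.
\item If $\frac32m\mu\le\eps$, stop. Otherwise, set $\mu\coloneqq\mu/(1+\frac1{100m})$.
\end{enumerate}
\textsc{Output:} $H$.
\end{algorithm}

\begin{proposition}[Matrix-free regression]\label{prop:reg}
Let $\delta\in(0,1)$ and $\cL'\coloneqq\log(2N\Lambda/(\delta\eps))$. For a suitable $i_{\max}=O(\cL')$, Algorithm~\ref{alg:reg} returns an $\eps$-minimizer of \eqref{eq:reg} with probability at least $1-\delta$. It uses $O(m^2(\cL')^3)$ products and $(n+N)\poly(m,\cL')$ operations, and it stores $O((n+N)m\cL'+m^4(\cL')^2)$ numbers.
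\end{proposition}

\begin{proof}
We show that the gap is at most $\mu/32$ before step~(i) and at most $\mu/64$ after it. Since $\Phi_\mu(0,Z)\le\Lambda+\Phi_\mu(H,Z)$ for all $(H,Z)$, the initial gap is at most $\Lambda+2^{-18}\mu\le\mu/32$.

The gap never increases in step~(i). Suppose that it lies in $[\mu/64,\mu/32]$. Conditionally on the past, a repetition then decreases it by at least $\mu/(64\cdot1026)-2^{-18}\mu\ge2^{-18}\mu$ with probability at least $\frac12$, by Lemma~\ref{lem:sample}. So $2^{12}$ successes suffice. As $m\le N$, there are $O(m\cL')$ values of $\mu$. For $i_{\max}=O(\cL')$, all of them reach the gap $\mu/64$ with probability at least $1-\delta$.

After step~(i), inequality \eqref{eq:mid} with $U=\R^n$ gives
\[
h(H)-h^*\le R(H,Z)-h^*\le2m\mu\log2+\mu/32\le\tfrac32m\mu .
\]
This justifies the stopping rule. For the next parameter $\mu'$, we have $\Phi_{\mu'}=\frac{\mu'}\mu\Phi_\mu+(1-\frac{\mu'}\mu)R$, and $R\ge h^*$ everywhere. Hence the new gap is at most
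\[
\frac{\mu'}{64}+\frac32m(\mu-\mu')=\Bigl(\frac1{64}+\frac3{200}\Bigr)\mu'\le\frac{\mu'}{32}.
\]
Altogether, we solve $O(m(\cL')^2)$ restricted problems. Each has $\dim U=O(m\cL')$ and $O(m^2\cL')$ unknowns, which gives the cost and the memory.
\end{proof}

\subsection{Matrix-free solution of the penalized model}

We start with a large parameter, for which the zero matrix has a moderate error, and decrease it slowly. The contraction absorbs the resulting changes of the error, so that Lemma~\ref{lem:count} applies throughout.

\begin{algorithm}[Penalized model]\label{alg:pen}
\textsc{Input:} $\beta>0$, $\gamma\in(0,1)$, $\eps\in(0,\Lambda]$.\\
\textsc{Initialization:} $\sigma\coloneqq\gamma/6$, $\omega\coloneqq\min\{\sigma^2\beta/2,\ \sigma\eps/4\}$, $\beta_0\coloneqq\max\{\beta,\Lambda/\sigma\}$, $B^{(0)}\coloneqq0$, $c^{(0)}\coloneqq0$.\\
\textsc{Iteration:}
\begin{enumerate}[label=(\roman*),nosep]
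\item \textsc{Weights:} $t_k\coloneqq\|x_k-B^{(r)}x_k-c^{(r)}\|+2\omega/(3N)$.
\item \textsc{PCA:} Compute $W$ by Algorithm~\ref{alg:power} for $\beta_r$, with $\xi\coloneqq\omega/(6\Lambda)$.
\item \textsc{Regression:} Compute an $\frac\omega3$-minimizer $(B^{(r+1)},c^{(r+1)})$ of $J_{\beta_r}$ subject to $B=B\Pi_W$ by Algorithm~\ref{alg:reg}.
\item \textsc{Continuation:} $\beta_{r+1}\coloneqq\max\{\beta,\ \beta_r/(1+\sigma^2)\}$.
\end{enumerate}
Stop after $\lceil2\sigma^{-1}\log(4(n+1)\Lambda/\eps)\rceil$ iterations with $\beta_r=\beta$.\\
\textsc{Output:} The symmetrization $(P,c)$ of the last iterate from Lemma~\ref{lem:sym}.
\end{algorithm}

\begin{proposition}[Penalized model]\label{prop:pen}
Let $\beta\ge\eps/(4n)$ and $\kappa_\beta\coloneqq1+\tau((1-\gamma/2)\beta)$, and let $\cL$ be as in Theorem~\ref{thm:main}. With probability at least $1-\delta$, Algorithm~\ref{alg:pen} returns an $\eps$-minimizer of \eqref{eq:pen} with $0\preceq P\preceq I$, and all subspaces $W$ have dimension $O(\kappa_\beta/\gamma)$. It then uses $O(\kappa_\beta^2\gamma^{-4}\cL^4)$ products and $(n+N)\poly(\kappa_\beta,1/\gamma,\cL)$ operations.
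\end{proposition}

\begin{proof}
The number of iterations is $O(\cL/\gamma^2)$ and known in advance. We divide $\delta$ equally among the subroutine calls and assume that all of them succeed. The logarithms in Lemma~\ref{lem:power} and Proposition~\ref{prop:reg} are then $O(\cL)$.

Let $\Delta_r\coloneqq J_{\beta_r}(B^{(r)},c^{(r)})-v(\beta_r)$ and $\rho\coloneqq(2-\sigma)/(2+\sigma)$. By \eqref{eq:weights}, we have $g_{\beta_r}(t)-v(\beta_r)\le\Delta_r+\omega/3$. Theorem~\ref{thm:contr} thus shows that the new iterate has error at most $\rho\Delta_r+\omega$ for the parameter $\beta_r$. Since $J_{\beta_{r+1}}\le J_{\beta_r}$, it follows from \eqref{eq:slope} that
\begin{equation}\label{eq:rec}
\Delta_{r+1}\le\rho\Delta_r+\omega+(\beta_r-\beta_{r+1})\kappa_\beta .
\end{equation}
We claim that $\Delta_r\le2\sigma\kappa_\beta\beta_r$ for all $r$. Indeed, $\Delta_0\le\Lambda\le\sigma\beta_0$. For $\sigma\le\frac16$, we have $\rho(1+\sigma^2)\le1-\frac34\sigma$, so that \eqref{eq:rec} gives inductively
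\[
\Delta_{r+1}\le\Bigl(2\sigma\kappa_\beta\bigl(1-\tfrac34\sigma\bigr)+\tfrac12\sigma^2+\sigma^2\kappa_\beta\Bigr)\beta_{r+1}\le2\sigma\kappa_\beta\beta_{r+1}.
\]
Hence $g_{\beta_r}(t)-v(\beta_r)\le3\sigma\kappa_\beta\beta_r$. As $3\sigma=\gamma/2$ and $\tau$ is nonincreasing, Lemma~\ref{lem:count} yields $m_0\le12\kappa_\beta/\sigma$ in every iteration. The bounds on the dimension and the cost now follow from Lemma~\ref{lem:power} and Proposition~\ref{prop:reg}.

When $\beta_r=\beta$ for the first time, either $r=0$ or $\beta<\Lambda/\sigma$. In both cases, $\Delta_r\le2(n+1)\Lambda$. From then on, \eqref{eq:rec} gives $\Delta_{r+1}\le(1-\frac34\sigma)\Delta_r+\omega$. The final error is therefore at most $\eps/2+4\omega/(3\sigma)\le\eps$, and the symmetrization does not increase it.
\end{proof}

\section{Incorporating the trace constraint}\label{sec:trace}

We enforce $\tr P\le d$ by searching for the multiplier. The search has to approach $\alpha_\circ$ from above and stop in time, because $\tau$ may be large at smaller parameters.

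\begin{algorithm}[Matrix-free \reaper]\label{alg:main}
\textsc{Input:} $X$, $\alpha\ge0$, $d$, $\gamma$, $\delta$, $\eps$.\\
\textsc{Initialization:} $e\coloneqq\eps/4$, $\alpha'\coloneqq\alpha+e/d$, $\beta\coloneqq\max\{\alpha',2\Lambda\}$. All penalized problems are solved by Algorithm~\ref{alg:pen} with accuracy $\gamma e/4$.\\
\textsc{Search:} Solve \eqref{eq:pen} for $\beta$, with result $(P,c)$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\tr P>d$, go to the bisection.
\item Otherwise, if $(\beta-\alpha')(d-\tr P)\le e$, return $(P,c)$.
\item Otherwise, set $\beta\coloneqq\max\{\alpha',\beta/(1+\gamma/4)\}$ and repeat the search.
\end{enumerate}
\textsc{Bisection:} Start with the last two parameters $\beta_-<\beta_+$ and their results $(P_\pm,c_\pm)$. Halve the interval, keeping $\tr P_->d\ge\tr P_+$, until $\beta_+-\beta_-\le e/d$. Return the convex combination of $(P_-,c_-)$ and $(P_+,c_+)$ with trace $d$.
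\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The search stops at $\beta=\alpha'$ at the latest, so there are $O(\cL/\gamma)$ calls of Algorithm~\ref{alg:pen} in total. We divide $\delta$ among them and assume that all succeed. The first call satisfies $\beta\tr P\le\Lambda+e\le2\Lambda$ by \eqref{eq:slope}. So its trace is at most $1\le d$, and the bisection is well defined.

\emph{Accuracy.} Let $(\hat P,\hat c)$ solve \eqref{eq:model} with $\alpha'$ in place of $\alpha$, and put $\hat F\coloneqq F(\hat P,\hat c)$. Its value $\hat J'$ is at most $\hat J+e$. If the algorithm returns in step~(ii), then
\[
J_{\alpha'}(P,c)\le\hat F+\beta\tr\hat P+e-(\beta-\alpha')\tr P\le\hat J'+(\beta-\alpha')(d-\tr P)+e\le\hat J'+2e .
\]
After the bisection, both results satisfy
\[
J_{\beta_-}(P_\pm,c_\pm)\le\hat F+\beta_+\tr\hat P+e\le\hat F+\beta_-\tr\hat P+2e ,
\]
and so does their convex combination $(P,c)$. Subtracting $(\beta_--\alpha')d\ge(\beta_--\alpha')\tr\hat P$, we again obtain $J_{\alpha'}(P,c)\le\hat J'+2e$. In both cases, $(P,c)$ is feasible and $J_\alpha(P,c)\le\hat J+3e\le\hat J+\eps$.

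\emph{Cost.} Put $\alpha_\circ'\coloneqq\max\{\alpha',\alpha_\circ\}$. By \eqref{eq:slope} and $d\ge1$, the first parameter is at least $\alpha'_\circ$. Suppose that the search reaches some $\beta\le\alpha_\circ'/(1+\gamma/4)$ and finds $\tr P\le d$. Then $\alpha'_\circ>\alpha'$, so $\tau(\beta')\ge d$ for all $\beta'<\alpha_\circ'$. Letting $\beta'\uparrow\alpha'_\circ$ in \eqref{eq:mono} gives
\[
\tfrac\gamma4\beta\,(d-\tr P)\le(\alpha'_\circ-\beta)(d-\tr P)\le\tfrac\gamma4e ,
\]
and the algorithm returns in step~(ii). Hence every parameter that is used satisfies $\beta\ge\alpha_\circ'/(1+\gamma/4)^2\ge(1-\gamma/2)\alpha_\circ'$. Consequently,
\begin{equation}\label{eq:kprime}
\kappa_\beta\le1+\tau\bigl((1-\gamma)\alpha_\circ'\bigr)\le\kappa
\end{equation}
in every call. Since $\beta\ge\eps/(4n)$, Proposition~\ref{prop:pen} applies and gives (i) and (ii). The memory bound (iii) is that of Proposition~\ref{prop:reg} with $m=O(\kappa/\gamma)$.
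\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Evaluating $J_\beta$ at a solution of \eqref{eq:model} gives $v(\beta)\le\hat J+\beta d$, and hence $\tau(\beta)\le d+\hat J/\beta$ by \eqref{eq:slope}. We insert $\beta=\alpha'_\circ/2\ge\eps/(8d)$ into the middle term of \eqref{eq:kprime}.
\end{proof}

\section{Performance analysis}\label{sec:perf}

We finally show that the effective dimension is small if the data have a low-dimensional structure that the model can detect.

\begin{proposition}[Bounds on the effective dimension]\label{prop:kappa}
Let $L$ be a subspace of dimension $d_L$, which may be affine if the offset is free.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\alpha>0$ and $\mathcal R_L\coloneqq\sum_k\dist(x_k,L)$, then
\[
\kappa\le1+d_L+\frac{\mathcal R_L}{(1-\gamma)\alpha}.
\]
\item Let the offset be given, and split the data arbitrarily into inliers and nonzero outliers. Put $\mathcal R_{\rm in}\coloneqq\sum_{\rm in}\dist(x_k,L)$ and $\mathcal A\coloneqq\bigl\|\sum_{\rm out}x_kx_k^\T/\|x_k\|\bigr\|$. If $\alpha>0$, $\alpha\ge4\mathcal A$ and $\gamma=\frac12$, then
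\[
\kappa\le1+2d_L+4\mathcal R_{\rm in}/\alpha .
\]
\item Let $\alpha\ge0$. If an orthogonal projector of rank $d$ solves \eqref{eq:pen} for two parameters $0<\beta_1<(1-\gamma)\beta_2$, then $\kappa\le1+d$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Comparing with the projection onto $L$, we get $\beta\tau(\beta)\le v(\beta)\le\mathcal R_L+\beta d_L$. Now use $\alpha_\circ\ge\alpha$.

(ii) For $P\succeq0$, the Cauchy--Schwarz inequality gives
\[
F(P,0)\ge\sum_{\rm out}\frac{\langle x_k,x_k-Px_k\rangle}{\|x_k\|}\ge\sum_{\rm out}\|x_k\|-\mathcal A\tr P .
\]
On the other hand, $v(\beta)\le\mathcal R_{\rm in}+\sum_{\rm out}\|x_k\|+\beta d_L$. Thus $(\beta-\mathcal A)\tau(\beta)\le\mathcal R_{\rm in}+\beta d_L$, and we take $\beta=\alpha/2$.

(iii) We have $\alpha_\circ\ge\beta_2$, and $\tau(\beta)\le d$ for all $\beta>\beta_1$ by \eqref{eq:mono}.
\end{proof}

\begin{remark}
For $d_L\le d$ and $0<\alpha<2\gamma_L$, the recovery estimate of \cite[Thm~6.2, arXiv version]{BS21} bounds the nuclear distance between the rounded solution and $\Pi_L$ by $8\mathcal R_L/(\gamma_L-|\gamma_L-\alpha|)$, where $\gamma_L$ is a multiple of the permeance statistic. This quantity is at least $8\mathcal R_L/\alpha$, while the trivial bound is $2d$. So the estimate is nontrivial only if $\mathcal R_L/\alpha<d/4$. In that case, part~(i) with $\gamma=\frac12$ gives $\kappa\le1+\frac32d$, and the cost in Theorem~\ref{thm:main} is
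\[
(\nnz(X)+n+N)\poly(d,\cL).
\]
Part~(ii) admits any number of outliers, provided that they are spread over many directions. Part~(iii) covers the unregularized model when its solution is a projector with a relative margin in the multiplier.
\end{remark}

\begin{remark}
For unstructured data, $\kappa$ can be large. Let $X=I_n$, $\cT=\{0\}$ and $\alpha<1$. Then $F(P,0)\ge n-\tr P$, so that $\tau(\beta)=n$ for $\beta\le1$ and $\tau(\beta)=0$ for $\beta>1$. Hence $\kappa=n+1$. For such data, only Corollary~\ref{cor:all} gives a nearly linear bound, and it is polynomial in the inverse relative accuracy.
\end{remark}

\section{Conclusion}\label{sec:concl}

We have shown that \reaper{} and its regularization can be solved to high accuracy with provably low-rank iterates, and in nearly linear time if the effective dimension is bounded. The offset can be optimized at the same cost. It is then optimal for the convex model, but not necessarily for the nonconvex one.

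Our result is theoretical. We have not analysed rounding errors, and we report no experiments. The constants are large, and the ellipsoid method leads to a polynomial of high degree in $\kappa$. Since Theorem~\ref{thm:contr} holds for any regression solver, a faster one could be substituted directly. It remains open whether $O(\kappa\poly(\cL))$ products suffice for fixed $\gamma$, and whether the primal-dual iterates of \cite{BS21} themselves obey a rank bound in terms of $\kappa$.

\end{document}
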